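# Private Matrix-Adaptive Gradient Methods and the Price of Unknown Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time differentially private gradient method that learns the geometry of matrix-valued gradients, including its orientation, while it optimizes. It needs no public data, smoothness or distributional assumption. For convex losses on $m\times k$ matrices, its excess empirical loss is at most
$$\frac{\sqrt{m+k}}{n\varepsilon}\sum_j a_jw_j$$
up to logarithmic factors. Here $a_j$ is the largest $j$th singular value in the domain, and $w_j$ measures the observed gradients after their $j-1$ most important row and column directions are removed in hindsight. We prove matching lower bounds for every unitarily invariant norm ball, every gradient set closed under right contractions, and every sample size $n\ge1/\varepsilon$. Under concentrated privacy, not knowing such a gradient set costs a factor $\sqrt{1+m/k}$, up to logarithms. Thus the geometry of one-sided Shampoo on the shorter side of a matrix can be learned at only logarithmic cost, while that of full-matrix AdaGrad costs the square root of the dimension. The same method attains the optimal rate for Kronecker geometry with unknown eigenvectors.

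## 1 Introduction

AdaGrad [DHS11] and Shampoo [GKS18] are useful because they discover the geometry of the gradients on their own. A private method needs this geometry earlier, since it must choose a clipping set and a noise covariance before it can observe a gradient. Asi, Duchi, Fallah, Javidbakht and Talwar [ADFJT21] showed that a well-chosen diagonal ellipsoid gives optimal private rates on the box and the Euclidean ball. Their algorithms take the ellipsoid as input, and they estimate it privately only for generalized linear models under a moment-ratio condition. This leaves a basic question: *which geometries can a private optimizer discover for itself, and at what cost?*

We answer this question for matrix-valued parameters, where the important directions are unknown and may change along the optimization path.

* **An algorithm.** One private gradient method adapts to the row and column geometry of the gradients it encounters (Theorem 1). In particular, it competes with all Kronecker clipping ellipsoids in hindsight.
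* **Optimal rates.** Its guarantee is tight for every *solid* gradient set of unknown orientation, meaning a set closed under right multiplication by contractions (Theorem 2). When $m\le k$, it is tight even against $(\varepsilon,\delta)$-private algorithms that are told the set. It is also tight for Kronecker ellipsoids with unknown eigenvectors (Theorem 3).
* **The price of adaptation.** Under concentrated privacy, the best competitive ratio against an algorithm that knows the solid set is $\widetilde\Theta(\sqrt{1+m/k})$ (Theorem 4).

The threshold has a simple explanation. Privately identifying a direction in $\mathbb R^m$ takes about $\sqrt m/\varepsilon$ examples. Fitting the $k$ parameters attached to that direction takes about $\sqrt k/\varepsilon$ examples in any case. To achieve this accounting, our method never estimates the gradient covariance. Examples that are being clipped vote for directions that should be clipped less, and a determinant argument bounds both the total bias and the number of directions elected.

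The results concern empirical loss. We have not optimized the logarithmic factors or the running time, which is a large polynomial.

### 1.1 Related work

Optimal rates with a known Lipschitz geometry are available in the Euclidean case [BST14] and for several other norms [AFKT21, GLLST23]. Methods that exploit a data-dependent geometry often obtain it from public data or side information [ZWB21, KRRT21, LZRS22], or from synthetic probes [M+26]. Others estimate it from earlier noisy gradients [L+23, GMT25, GTSK25]. Private versions of Muon orthogonalize a gradient after isotropic privatization [KF26, GMSR26]. To our knowledge, no earlier method for general convex losses attains the minimax rate of a non-diagonal geometry without being given it. Without privacy, Xie et al. [X+25] give a unified analysis of structured preconditioners, including one-sided Shampoo.

For mean estimation, Nikolov and Tang [NT24] optimize Gaussian noise for a known set, and [ALNP24, DJYZZ24] study anisotropic data with known covariance or estimated coordinate variances. Privately learning an $m$-dimensional Gaussian covariance to constant spectral accuracy takes about $m^{3/2}$ samples [KLSU19, KMS22]. Covariance-aware mean estimation avoids this with about $m$ samples [BGSUZ21]. Our bounds can be nontrivial from about $\sqrt{m+k}$ samples.

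We use several existing ideas. The subspace update resembles online PCA [KL15] applied to noisy second moments [DTTZ14], and multiscale private preconditioning appears in [KLSU19]. The optimizer uses random playout [RSS12], Gaussian smoothing [ALST14] and a constraint reduction in the style of [CO18]. The lower bounds combine fingerprinting [BUV14, DSSUV15], group privacy [BS16] and restricted invertibility [SS12].

## 2 Preliminaries and notation

Let $\mathbb M$ be the space of $m\times k$ block-diagonal matrices with a fixed block pattern, where each block has at most $D$ rows and columns in total. Put $M=m+k$, $d=\min\{m,k\}$ and $H=\sum_{i\le d}1/i$. The main case is a single block, with $D=M$. Blocks of size $1\times1$ give ordinary vectors, with $D=2$. All singular value decompositions are taken blockwise.

Given a compact convex $\mathcal X\subset\mathbb M$ and convex losses $F(\cdot;z_i)$ on $\mathbb M$, we minimize
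$$f(x)=\frac1n\sum_{i=1}^nF(x;z_i)$$
over $\mathcal X$. We assume a crude bound $\Lambda$ on the Frobenius norms of the subgradients on $\mathcal X$. Two datasets are neighbors if they differ in one loss.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-DP* if its output laws $P,P'$ on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is *$\varepsilon$-CDP* if their Rényi divergence of every order $\alpha>1$ is at most $\alpha\varepsilon^2/2$.

Thus $\varepsilon$-CDP is $(\varepsilon^2/2)$-zCDP. We use these facts from [BS16]:

* Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-CDP, and squared parameters add under adaptive composition.
* Changing $c$ examples changes the output of an $\varepsilon$-CDP algorithm by at most $c^2\varepsilon^2/2$ in KL divergence.
* For $\varepsilon\le1$ and $\delta\le1/2$, $(\varepsilon/\sqrt{8\log(1/\delta)})$-CDP implies $(\varepsilon,\delta)$-DP.

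Throughout, $1/n\le\varepsilon\le1$ and
$$\kappa=\frac{\sqrt D}{n\varepsilon}\in[1/n,\sqrt D].$$

**Notation.** We write $s_1(g)\ge s_2(g)\ge\cdots$ for singular values. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, with unit balls $B_{\rm op}$, $B_F$ and $B_*$ in $\mathbb M$. Nuclear distance is $\operatorname{dist}_*$. The Ky Fan norm $\|g\|_{(r)}=\sum_{i\le r}s_i(g)$ is the support function of $K_r=B_{\rm op}\cap rB_*$. The symbol $\lesssim$ hides universal constants, and tildes hide powers of $\log(nM)$.

A subspace $W=U\oplus V\subset\mathbb R^m\oplus\mathbb R^k$ is *admissible* if $U$ and $V$ are direct sums of subspaces of the row and column blocks. Let
$$\pi_W(g)=P_{U^\perp}\,g\,P_{V^\perp},$$
which is an orthogonal projection on $\mathbb M$. If $W\subset W'$, then
$$s_i(\pi_{W'}g)\le s_i(\pi_Wg),\qquad \operatorname{rank}(\pi_Wg-\pi_{W'}g)\le\dim W'-\dim W.\tag{1}$$

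**Definition 2.** Let $\mathcal B=B_F+\kappa B_{\rm op}$. For a boundedly supported distribution $P$ on $\mathbb M$ and $j\in[d]$, the *width* $w_j(P)$ is the least $\rho\ge0$ for which some admissible $W=U\oplus V$ with $\dim U,\dim V<j$ satisfies
$$\mathbb E_{g\sim P}\operatorname{dist}_*(\pi_Wg,\rho\mathcal B)\le\kappa j\rho .$$
For a bounded set $G$, define $w_j(G)$ with $\sup_{g\in G}$ in place of the expectation. In both cases set
$$a_j=\sup_{x\in\mathcal X}s_j(x),\qquad \Psi=\kappa\sum_{j=1}^da_jw_j .$$

Informally, $w_j$ is the clipping radius at which bias balances noise once $j-1$ directions on each side are set aside. It is nonincreasing in $j$ and in $\kappa$, and $w_j(P)\le w_j(G)$ when $P$ is supported on $G$. With $\Lambda_G=\sup_{g\in G}\|g\|_F$, comparing Frobenius norms gives
$$w_1(G)\ge\frac{\Lambda_G}{1+\kappa\sqrt d+\kappa}\ge\frac{\Lambda_G}{3M}.\tag{2}$$

## 3 A private matrix-adaptive gradient method

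Fix a tolerance $\gamma\in(0,1/2)$ and a large universal constant $C_0$. Set
$$L=\Big\lceil4\log_2\frac{nM}\gamma\Big\rceil,\quad T=4^L,\quad\rho_\ell=2^{-\ell}\Lambda,\quad\sigma=\frac{4L\sqrt T}{n\varepsilon},\quad\tau=C_0L^{3/2}\kappa.$$
Let $\varphi(q)=\sqrt q+\kappa q$, and let $\mathcal R$ be the set of powers of two in $[d]$.

Each level $\ell\in[L]$ keeps an admissible subspace $W_\ell$, outside which gradients should have size about $\rho_\ell$. It also keeps a vote total $\hat Q_\ell$ and counters $\hat N_{\ell,r}$ for $r\in\mathcal R$. All start at zero, and every level starts *open* for every $r$. Put $W_0=\{0\}$ and $\bar W_\ell=W_0+\dots+W_\ell$.

**Algorithm 1: One round of clipping and voting**

1. For each of the $n$ input gradients $g$, compute the following.
   * For $0\le\ell\le L$, obtain $h_\ell$ from $\pi_{\bar W_\ell}g$ by capping its $i$th singular value at $\rho_\ell/\sqrt i$, for every $i$.
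   * For $\ell\in[L]$, let $q_\ell$ be the largest $i$ with $s_i(\pi_{W_\ell}g)>\rho_\ell(i^{-1/2}+\kappa)$, or $0$ if there is none.
   * Let $Z_\ell=q_\ell^{-1/2}(F_1F_1^\top\oplus F_2F_2^\top)$, where $F_1,F_2$ hold the top $q_\ell$ left and right singular vectors of $\pi_{W_\ell}g$. Set $Z_\ell=0$ if $q_\ell=0$.
2. Average the tuple $\big(h_\ell/\rho_\ell,\ Z_\ell,\ \varphi(\min\{q_\ell,r\})/\varphi(r)\big)_{\ell,r}$ over the examples and add $\sigma$ times a standard Gaussian. The vote noise is standard Gaussian on the symmetric matrices that respect the row and column blocks. Undo the scalings to obtain $\hat h_\ell,\hat Z_\ell,\hat\varphi_{\ell,r}$.
3. Add $\hat Z_\ell/T$ to $\hat Q_\ell$ and $\hat\varphi_{\ell,r}/T$ to $\hat N_{\ell,r}$.
4. Add to $W_\ell$ all eigenvectors of $P_{W_\ell^\perp}\hat Q_\ell P_{W_\ell^\perp}$ with eigenvalue above $2\tau$.
5. Permanently *close* level $\ell$ for $r$ if $\dim W_\ell>r$ or $\hat N_{\ell,r}>2\tau r$. Return the $\hat h_\ell$.

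Closing a level affects only how the releases are combined. Let $L_r$ be the largest $\ell\ge0$ such that levels $1,\dots,\ell$ are open for $r$. Put $\pi^r_\ell=\pi_{\bar W_\ell}$ for $\ell\le L_r$, and $\pi_\ell^r=0$ otherwise. The maps $\Delta^r_\ell=\pi^r_\ell-\pi^r_{\ell+1}$ are mutually orthogonal projections that sum to the identity. The learned noise shape is
$$A^r=\sum_{\ell=0}^L\rho_\ell\Delta_\ell^r=\rho_LI+\sum_{\ell=1}^L\rho_\ell(I-\pi^r_\ell).\tag{3}$$

**Algorithm 2: Private matrix-adaptive optimization**

Set $S^r=0$ for $r\in\mathcal R$. For $t=1,\dots,T$, with $\Delta_\ell^r$ and $A^r$ taken from the start of the round:

1. For each $r$, let $y_t^r$ be the average of $T$ independent copies of $\arg\min_{y\in K_r}\langle y,\,S^r+\sigma\sqrt{2T-t+1}\,A^r\xi\rangle$, where $\xi$ is standard Gaussian on $\mathbb M$.
2. Let $x_t$ be the Euclidean projection of $y_t=\sum_ra_ry_t^r$ onto $\mathcal X$. Put $v_t=\Lambda(y_t-x_t)/\|y_t-x_t\|_F$, or $v_t=0$ if $y_t=x_t$.
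3. Run Algorithm 1 on subgradients $g_{t,i}\in\partial F(x_t;z_i)$.
4. Add $v_t+\sum_\ell\Delta_\ell^r\hat h_\ell$ to each $S^r$.

Return $\bar x=T^{-1}\sum_tx_t$.

Each minimization in step 1 is one singular value decomposition. The method therefore uses $\operatorname{poly}(n,M,1/\gamma)$ matrix operations, subgradients and projections. Its privacy and convergence are proved in Appendix B.

**Lemma 1.** *Algorithm 2 is $\varepsilon$-CDP.*

### 3.1 Convergence

**Theorem 1.** *Let $\hat P$ be the uniform distribution on the $nT$ subgradients evaluated by Algorithm 2. For every dataset,*
$$\mathbb E\Big[f(\bar x)-\min_{\mathcal X}f\Big]\lesssim L^6\,\mathbb E\,\Psi(\hat P)+\gamma\Lambda a_1 .$$

Taking $\gamma$ small shows that overestimating $\Lambda$ affects the error only logarithmically. To interpret $\Psi$, we compare it with the noise and bias of a fixed clipping ellipsoid.

**Corollary 1.** *For every $P$ and all block-diagonal $\Sigma_1,\Sigma_2\succeq0$,*
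$$\Psi(P)\le\sum_{j=1}^da_j\,s_j(\Sigma_1)s_j(\Sigma_2)\min\{\kappa,j^{-1/2}\}+Ha_1\,\mathbb E_P\operatorname{dist}_*(g,\Sigma_1B_F\Sigma_2).$$

*Proof.* Let $W$ be spanned by the top $j-1$ eigenvectors of each factor, and put $u=s_j(\Sigma_1)s_j(\Sigma_2)$. Then $\pi_W$ maps the ellipsoid into $uB_F$, which lies in $uj^{-1/2}B_{\rm op}+uj^{1/2}B_*$. So the ellipsoid satisfies the condition of Definition 2 with $\rho=u\min\{1,1/(\kappa\sqrt j)\}$. If $b$ is the expected distance to the ellipsoid, then $w_j(P)\le\rho+b/(\kappa j)$. Sum over $j$. ∎

**Example 1.** Take $1\times1$ blocks, $\mathcal X=[-1,1]^d$, $\Sigma_1=BC^{-1/2}$ and $\Sigma_2=I$. Corollary 1 gives order $B\operatorname{tr}(C^{-1/2})/(n\varepsilon)$ plus the clipping bias. These are the privacy and bias terms of PAGAN [ADFJT21], now obtained for the best $B$ and diagonal $C$ in hindsight.

**Example 2.** Take one $m\times m$ block and $\mathcal X=B_{\rm op}$. Suppose the gradients lie in $\Sigma B_F$, where $\Sigma$ is unknown and $s_j(\Sigma)=1/j$. The standard bound for private SGD is $m^{3/2}/(n\varepsilon)$. Theorem 1 gives $\widetilde O(\sqrt m/(n\varepsilon))$, which the next section shows is optimal even when $\Sigma$ is known.

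## 4 Lower bounds for private optimization

In this section and the next there is a single block, and $\mathcal X$ is the unit ball of a unitarily invariant norm. Then $1/a_j$ is the norm of a rank-$j$ partial isometry. Consequently $\mathcal X$ contains every matrix of rank at most $j$ and operator norm at most $a_j$, and $ja_j$ is nondecreasing. We assume $\varepsilon\le c_0$ for a small universal constant $c_0$, and $\gtrapprox$ hides constants and powers of $\log M$.

Write $\operatorname{Risk}(\mathcal A,G)$ for the worst expected excess loss of an algorithm $\mathcal A$ over datasets of $n$ convex losses whose subgradients on $\mathcal X$ lie in $G$.

### 4.1 Lower bounds for solid gradient sets

**Definition 3.** A bounded nonempty set $G\subset\mathbb R^{m\times k}$ is *solid* if $gC\in G$ whenever $g\in G$ and $C\in\mathbb R^{k\times k}$ has $\|C\|_{\rm op}\le1$.

Examples include the one-sided ellipsoids $\Sigma B_F$, all unitarily invariant balls, and the sets $\{uv^\top:u\in\mathcal U,\|v\|_2\le1\}$ that arise from multi-output linear models with an arbitrary bounded feature set $\mathcal U$. Convexity is not required.

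The hard instances are regression problems with nuclear-norm loss. Appendix C proves the next two statements.

**Proposition 1.** *Let $B=[B_1,\dots,B_b]\in\mathbb R^{m\times r}$ consist of $b\le n$ nonempty groups of columns, with $r\le d$ and $s_r(B)\ge\beta>0$. Define*
$$\mathcal L(N)=a_r\beta\min\Big\{\frac rb,\ \frac r{n\varepsilon}\sqrt{\frac{Nr}b}\Big\}.$$

*(a) Every algorithm that is $\varepsilon$-CDP, or $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/M$, has expected excess loss $\gtrsim\mathcal L(k)$ on some dataset whose subgradients have the form $B_iC$ with $\|C\|_{\rm op}\le1$.*

*(b) Suppose also that*
$$\operatorname{tr}(B^\top B)^{-1/2}\ge\frac r{\alpha\beta},\quad\text{and any }b-1\text{ groups have at most }m/2\text{ columns in total}.\tag{4}$$
*Let $36\alpha^2\varepsilon\le\sqrt m$, and fix $J\in\mathbb R^{r\times k}$ with orthonormal rows. For every $\varepsilon$-CDP algorithm there are an orthogonal $O$ and a dataset, with subgradients of the form $OB_iCJ$ and $\|C\|_{\rm op}\le1$, on which the expected excess loss is $\gtrsim\alpha^{-3}\mathcal L(m)$.*

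**Lemma 2.** *For every solid $G\ne\{0\}$ there is a matrix $B$ as in Proposition 1 that satisfies (4) with $\alpha\lesssim\log^5M$, has $B_iC\in G$ for all contractions $C$, and has $\mathcal L(M)\gtrapprox\Psi(G)$.*

**Theorem 2.** *Let $G$ be solid.*

*(a) If $\mathcal A$ is $\varepsilon$-CDP, or $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/M$, then*
$$\operatorname{Risk}(\mathcal A,G)\gtrapprox\sqrt{\frac k{m+k}}\,\Psi(G).$$

*(b) If $\mathcal A$ is $\varepsilon$-CDP, then, with the supremum over orthogonal $O$,*
$$\sup_O\operatorname{Risk}(\mathcal A,OG)\gtrapprox\Psi(G).$$

*Proof.* Assume $G\neq\{0\}$ and take $B$ from Lemma 2. For $N\le M$ we have $\mathcal L(N)\ge\sqrt{N/M}\,\mathcal L(M)$, so Proposition 1(a) gives (a). If $k\ge m$ or $\sqrt m<36\alpha^2$, then $\sqrt{k/M}\gtrapprox1$ and (b) follows from (a). Otherwise Proposition 1(b) applies, with $m\ge M/2$. ∎

Since $\Psi(OG)=\Psi(G)$, Theorem 1 matches (b) for all shapes and matches (a) when $m\lesssim k$.

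### 4.2 Lower bounds for Kronecker ellipsoids

Two-sided ellipsoids need not be solid, but Corollary 1 is tight for them as well.

**Theorem 3.** *For all $\Sigma_1,\Sigma_2\succeq0$ and every $\varepsilon$-CDP algorithm $\mathcal A$,*
$$\sup_{O_1,O_2}\operatorname{Risk}(\mathcal A,O_1\Sigma_1B_F\Sigma_2O_2)\gtrsim\frac1H\sum_{j=1}^da_j\,s_j(\Sigma_1)s_j(\Sigma_2)\min\{\kappa,j^{-1/2}\}.$$

*Proof.* By transposing, assume $m\ge k$. Fix $j$ with $u=s_j(\Sigma_1)s_j(\Sigma_2)>0$. Apply Proposition 1(b) with $b=\alpha=1$ and $r=j$. Take $B$ to be $u/\sqrt j$ times the top $j$ eigenvectors of $\Sigma_1$, and let the rows of $J$ be the top $j$ eigenvectors of $\Sigma_2$. Then $BCJ\in\Sigma_1B_F\Sigma_2$ for every contraction $C$, and $\mathcal L(m)\gtrsim ja_ju\min\{\kappa,j^{-1/2}\}$. Divide by $j$ and sum. ∎

## 5 The price of unknown geometry

For a given privacy notion, let $\operatorname{Opt}(G)=\inf_{\mathcal A}\operatorname{Risk}(\mathcal A,G)$ be the minimax risk when $G$ is known. Define
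$$\operatorname{Price}=\inf_{\mathcal A}\ \sup_{G\text{ solid},\ \Lambda_G=1}\frac{\operatorname{Risk}(\mathcal A,G)}{\operatorname{Opt}(G)} .$$

**Theorem 4.** *(a) Under $\varepsilon$-CDP, $\operatorname{Price}=\widetilde O(\sqrt{1+m/k})$. If $n\varepsilon\ge\sqrt M$, then $\operatorname{Price}=\widetilde\Theta(\sqrt{1+m/k})$ for every unitarily invariant ball.*

*(b) Under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/M$ and $n\varepsilon\ge\sqrt{8\log(1/\delta)}$,*
$$\operatorname{Price}=\widetilde O\Big(\sqrt{(1+m/k)\log(1/\delta)}\Big).$$
*For $\mathcal X=B_*$, constant $\varepsilon$, $n=\lceil\sqrt m\rceil$ and $\delta=(nM)^{-2}$, we have $\operatorname{Price}=\widetilde\Omega(\min\{\sqrt{m/k},m^{1/4}\})$.*

*Both lower bounds hold already for one-sided ellipsoids.*

*Proof.* Run Algorithm 2 with $\Lambda=1$ and $\gamma=1/(3nM)$. By (2), $\gamma a_1\le\Psi(G)$, so Theorems 1 and 2(a) give the upper bound in (a). For (b), run it with parameter $\varepsilon/\sqrt{8\log(1/\delta)}$. The widths do not increase, so $\Psi$ grows by at most a factor $\sqrt{8\log(1/\delta)}$.

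For the lower bound in (a), take $G=uu^\top B_F$ with $\|u\|_2=1$. If $u$ is known, the losses depend only on the $1\times k$ matrix $u^\top x$, and Theorem 1 gives $\operatorname{Opt}(G)=\widetilde O(a_1\sqrt k/(n\varepsilon))$. Comparing operator norms gives $w_1(G)\ge1/(1+2\kappa)\ge1/3$. By Theorem 2(b), every algorithm therefore has risk $\gtrapprox a_1\sqrt M/(n\varepsilon)$ for some $u$.

For the lower bound in (b), we may assume that $m\ge k$ and $m$ is large. By [BST14, Theorem 5.3], for $\delta=o(1/n)$, linear losses with gradients of norm at most one on the unit ball of $\mathbb R^m$ force excess loss $\widetilde\Omega(\min\{1,\sqrt m/(n\varepsilon)\})$. This is $\widetilde\Omega(1)$ here. Place these losses on the first column of $x$. The gradients of any such dataset lie in $P_UB_F$ for some subspace $U$ of dimension $n$. If $U$ is known, Theorem 1 applied to $n\times k$ matrices gives risk $\widetilde O(\sqrt{n+k}/n)$. Taking the ratio proves the claim. ∎

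Under either privacy notion, then, adaptation costs only logarithmic factors when $m\lesssim k$, and can cost a polynomial factor when $m\ge k^{1+\Omega(1)}$. The case $k=1$ is the geometry of full-matrix AdaGrad. We have not determined the exact exponent under $(\varepsilon,\delta)$-DP when $k<\sqrt m$.

# Appendix

## A Convergence under a changing noise shape

Fix $r\in\mathcal R$, and let $S_t,A_t$ denote $S^r,A^r$ at the start of round $t$, with $A_0=0$. Let $\tilde g_t^r$ be the average of $\sum_\ell\Delta_\ell^rh_\ell$ over the examples in that round, and put $c_t=\tilde g_t^r+v_t$. Since $\|h_\ell\|_F\le\rho_\ell\sqrt H$ and $H\le L$, we have $\|c_t\|_F\le3\Lambda\sqrt L$. Since the $\Delta_\ell^r$ are mutually orthogonal projections,
$$S_{t+1}=S_t+c_t+\sigma A_t\xi_t,$$
where $\xi_t$ is standard Gaussian conditionally on everything before the release in round $t$. Define the variation of the noise shape by
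$$V_r=\sum_{t=1}^T\mathbb E_\xi\|(A_t-A_{t-1})\xi\|_{(r)} .$$

**Lemma 3.** *For every fixed $x\in K_r$,*
$$\frac1T\,\mathbb E\sum_{t=1}^T\langle c_t,y_t^r-x\rangle\le\sigma\sqrt{\frac2T}\,\mathbb EV_r+\frac{9\Lambda^2L\sqrt r}{\sigma\rho_L\sqrt T}+3\Lambda\sqrt{\frac{Lr}T}.$$

*Proof.* Let $\Phi_t(S,A)=\mathbb E_\xi\|S+\sigma\sqrt{2T-t+1}\,A\xi\|_{(r)}$. By (3), $A_t\succeq\rho_LI$, so $\Phi_t(\cdot,A_t)$ is differentiable. Its gradient at $S_t$ is $-\bar y_t$, where $\bar y_t$ is the conditional mean of $y_t^r$.

Shifting $S_t$ by $c_t$ changes the law of the Gaussian argument by at most $\|c_t\|_F/(2\sigma\rho_L\sqrt T)$ in total variation. Since $K_r\subset\sqrt rB_F$, the gradient changes by at most $2\sqrt r$ times this amount. Convexity gives
$$\mathbb E_{\xi_t}\Phi_{t+1}(S_{t+1},A_t)=\Phi_t(S_t+c_t,A_t)\le\Phi_t(S_t,A_t)-\langle c_t,\bar y_t\rangle+\frac{\sqrt r\,\|c_t\|_F^2}{\sigma\rho_L\sqrt T}.$$
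Replacing $A_{t-1}$ by $A_t$ increases $\Phi_t$ by at most $\sigma\sqrt{2T}\,\mathbb E_\xi\|(A_t-A_{t-1})\xi\|_{(r)}$. Sum these inequalities, using $\Phi_1(0,A_0)=0$ and
$$\mathbb E\Phi_{T+1}(S_{T+1},A_T)\ge-\mathbb E\langle S_{T+1},x\rangle=-\mathbb E\sum_t\langle c_t,x\rangle .$$
Finally, $\mathbb E\|y_t^r-\bar y_t\|_F\le\sqrt{r/T}$, which accounts for the last term. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 1

One example's tuple has squared norm at most $(L+1)H+2L+L|\mathcal R|\le4L^2$. The average therefore has sensitivity at most $4L/n$, and each round is $(\varepsilon/\sqrt T)$-CDP. The state and the query points depend only on earlier releases and independent randomness. Composition finishes the proof. ∎

### B.2 Intermediate results

Let $\mathcal E$ be the event that, at all times, the noise in every $\hat Q_\ell$ has operator norm at most $\tau$, and the noise in every $\hat N_{\ell,r}$ has absolute value at most $\tau r$.

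Each accumulated noise is a standard Gaussian multiplied by at most $4L/(n\varepsilon)$. For the counters there is a further factor $\varphi(r)\le2r\sqrt D$. A standard Gaussian block of size at most $D$ has operator norm $O(\sqrt D)+u$ except with probability $2e^{-u^2/2}$. For large $C_0$, a union bound gives $\Pr(\mathcal E^c)\le2^{-L}$. Similarly, $\mathbb E\|\xi\|_{\rm op}\lesssim\sqrt{DL}$.

Let $N_\ell$ be the average of $\varphi(q_\ell)$ over all rounds and examples. The next lemma is the main step. It is deterministic on $\mathcal E$, so the comparison subspace may be chosen in hindsight.

**Lemma 4.** *On $\mathcal E$, every level satisfies $\dim W_\ell\le2N_\ell/\tau$ at all times. Moreover, for every admissible $W^\star$,*
$$N_\ell\lesssim\tau L\dim W^\star+\rho_\ell^{-1}\,\mathbb E_{\hat P}\operatorname{dist}_*\!\Big(\pi_{W^\star}g,\frac{\rho_\ell}{32}\mathcal B\Big).$$

*Proof.* Drop the index $\ell$. Write $W^\star=U^\star\oplus V^\star$ and $p=\dim W^\star$, and let $\delta(g)$ be the distance in the statement. Let $\Pi_t$ project onto $W^\perp$ at the start of round $t$, and let $Q_t\succeq0$ be the noiseless vote total after that round.

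The update ensures $\Pi_{t+1}Q_t\Pi_{t+1}\preceq3\tau I$. One round adds at most $1/T\le\tau$ in operator norm, so
$$\Pi_tQ_t\Pi_t\preceq4\tau I.\tag{5}$$
The $K$ vectors ever added to $W$ are orthonormal, and each satisfies $v^\top Q_Tv\ge\tau$. Hence $K\tau\le\operatorname{tr}Q_T\le2N$, which is the first claim.

*Step 1: track the part of $W^\star$ that has not been learned.* Let the columns of $E$ be orthonormal bases of $U^\star$ and $V^\star$. Put $\lambda=4^{-L-5}$ and
$$P_t=\Pi_tE(E^\top\Pi_tE+\lambda I)^{-1}E^\top\Pi_t,$$
with $P_t=0$ if $p=0$. This matrix respects the splitting $\mathbb R^m\oplus\mathbb R^k$. It satisfies $0\preceq P_t\preceq\Pi_t$, $\operatorname{tr}P_t\le p$, and
$$\|(\Pi_t-P_t)E\|_{\rm op}=\lambda\|\Pi_tE(E^\top\Pi_tE+\lambda I)^{-1}\|_{\rm op}\le\sqrt\lambda/2.\tag{6}$$

The matrix $P_t$ is the upper left corner of the orthogonal projection $\tilde P$ onto the range of $\tilde E=\binom{\Pi_tE}{\sqrt\lambda I}$. Consider adding unit vectors to $W$ one at a time. Adding $v$, padded with zeros, replaces $\tilde E$ by $(I-vv^\top)\tilde E$. With $\theta=\|\tilde Pv\|_2^2$, this has two effects:

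* The determinant of $\tilde E^\top\tilde E$ is multiplied by $1-\theta$.
* The range rotates through a single principal angle, of sine $\sqrt\theta$. Thus $\tilde P$ changes by $2\sqrt\theta$ in nuclear norm.

The determinant starts at $(1+\lambda)^p$ and is always at least $\lambda^p$. So $\sum\theta\le p\log(1+1/\lambda)\lesssim pL$, and Cauchy–Schwarz gives $\sum_t\|P_t-P_{t+1}\|_*\lesssim\sqrt{KpL}$. Both $P_t$ and $P_{t+1}$ are supported on the range of $\Pi_t$. Summation by parts and (5) now yield
$$\sum_{t}\operatorname{tr}P_t(Q_t-Q_{t-1})=\operatorname{tr}P_TQ_T+\sum_{t<T}\operatorname{tr}(P_t-P_{t+1})Q_t\lesssim\tau p+\tau\sqrt{KpL}.\tag{7}$$

*Step 2: every vote is charged to $P_t$ or to the bias of $W^\star$.* We claim that an example in round $t$, with gradient $g$ and vote $Z$, satisfies
$$\varphi(q)\le8\operatorname{tr}(P_tZ)+8\kappa p+16\,\delta(g)/\rho.\tag{8}$$
Assume $q\ge1$. Write $P_t=P^{(1)}\oplus P^{(2)}$, $\omega_i=\operatorname{tr}(F_i^\top P^{(i)}F_i)$, and
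$$\omega=\omega_1+\omega_2=\sqrt q\operatorname{tr}(P_tZ)\le p.$$
If $\omega\ge q/8$, then $\sqrt q\le8\operatorname{tr}(P_tZ)$ and $q\le8p$, which proves (8).

Suppose instead that $\omega<q/8$. Write $u=\pi_Wg=F_1\Sigma F_2^\top+u'$, where $\Sigma$ contains the top $q$ singular values, and put $s=s_q(u)$. Consider the $q\times q$ matrix
$$\begin{aligned}Y&=F_1^\top(I-P^{(1)})\,u\,(I-P^{(2)})F_2\\&=(I-F_1^\top P^{(1)}F_1)\,\Sigma\,(I-F_2^\top P^{(2)}F_2)+F_1^\top P^{(1)}u'P^{(2)}F_2 .\end{aligned}$$
The factor $I-F_i^\top P^{(i)}F_i$ has at most $2\omega_i$ eigenvalues below $1/2$. The first term therefore has at least $q-2\omega\ge3q/4$ singular values of size at least $s/4$. The second term has nuclear norm at most $s\sqrt{\omega_1\omega_2}\le qs/16$. By the definition of $q$,
$$\|Y\|_*\ge qs/8\ge\rho\,\varphi(q)/8 .$$

For an upper bound, write $\Pi_t-P_t=J_1\oplus J_2$. The $J_i$ are contractions and $Y=F_1^\top J_1gJ_2F_2$. Decompose
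$$g=\pi_{W^\star}g+P_{U^\star}g+P_{U^{\star\perp}}gP_{V^\star}.$$
The first term contributes at most $\delta(g)+\rho(\sqrt q+\kappa q)/32$ to $\|Y\|_*$. By (6), the other two together contribute at most $\sqrt q\sqrt\lambda\,\Lambda\le\rho\sqrt q/32$. Thus $\|Y\|_*\le\delta(g)+\rho\varphi(q)/16$. Comparing the two bounds proves (8).

*Step 3: average.* Averaging (8), and using (7) and $K\tau\le2N$, gives
$$N\lesssim\tau p+\sqrt{N\tau pL}+\rho^{-1}\mathbb E_{\hat P}\delta(g).$$
Solving for $N$ proves the lemma. ∎

We next convert this into bounds on bias and noise. Let $g_t=n^{-1}\sum_ig_{t,i}$, write $w_j=w_j(\hat P)$, and set
$$\Omega_r=\sum_{j\le r}w_j,\qquad\Xi_r=L^2\Omega_r+\rho_Lr .$$

**Lemma 5.** *On $\mathcal E$, for every $r\in\mathcal R$,*
$$\frac1T\sum_t\|g_t-\tilde g_t^r\|_{(r)}\lesssim L\tau\,\Xi_r,\qquad V_r\lesssim\sqrt{DL}\;\Xi_r .$$
*Both left-hand sides are always $\lesssim\Lambda M^{3/2}\sqrt L$.*

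*Proof.* Put $\mu_\ell=\min\{r,N_\ell/\tau\}$. We first show $\rho_\ell\mu_\ell\lesssim L\Omega_r$. If $\rho_\ell<32w_r$, this follows from $rw_r\le\Omega_r$. Otherwise let $j\le r$ be the least index with $32w_j\le\rho_\ell$. Lemma 4, applied to the subspace that defines $w_j$, gives
$$\rho_\ell N_\ell/\tau\lesssim L(j-1)\rho_\ell+jw_j\lesssim L\Omega_r,$$
because $\rho_\ell<32w_{j-1}$ when $j>1$. Hence
$$\sum_{\ell=1}^L\rho_\ell\mu_\ell+\rho_Lr\lesssim\Xi_r.\tag{9}$$

On $\mathcal E$, the closing rule and Lemma 4 imply three facts.

1. While level $\ell$ is open, $\dim W_\ell\le2\mu_\ell$.
2. If level $\ell$ ever closes, then $r\le2\mu_\ell$.
3. The average of $\mathbf 1\{\ell\text{ is open}\}\,\varphi(\min\{q_\ell,r\})$ over rounds and examples is at most $4\tau\mu_\ell$.

For fact 3, the average is at most $N_\ell$. It is also at most $4\tau r$, since the noiseless counter is at most $3\tau r$ before the last open round, and one round adds at most $\varphi(r)/T\le\tau r$.

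*Bias.* For one example,
$$g-\sum_\ell\Delta_\ell^rh_\ell=\sum_{\ell\le L_r}\Delta_\ell^re_\ell,\qquad e_\ell=\pi_{\bar W_\ell}g-h_\ell .$$
Since $s_i(g)\le\Lambda/\sqrt i$, we have $e_0=0$, and we set $q_0=0$. Split $e_\ell=e'_\ell+e''_\ell$, where $e'_\ell$ is the part along the top $q_\ell$ singular pairs of $\pi_{\bar W_\ell}g$.

For $i\le q_\ell$, let $\ell'\le\ell$ be the first level with $q_{\ell'}\ge i$. Then $i>q_{\ell'-1}$, so (1) gives $s_i(\pi_{\bar W_\ell}g)\le2\rho_{\ell'}(i^{-1/2}+\kappa)$. Summing over $i\le\min\{q_\ell,r\}$,
$$\|e'_\ell\|_{(r)}\le4\sum_{\ell'=1}^{\ell}\rho_{\ell'}\varphi(\min\{q_{\ell'},r\}).$$
Each $\Delta_\ell^r$ at most doubles a Ky Fan norm. By fact 3 and (9), the terms $e'_\ell$ contribute $\lesssim L\tau\Xi_r$ on average.

Next, (1) and the definition of $q_\ell$ give $\|e''_\ell\|_{\rm op}\le\kappa\rho_\ell$. For $\ell<L_r$, the matrix $\Delta_\ell^re''_\ell$ has rank at most $2\mu_{\ell+1}$, by (1) and fact 1. For $\ell=L_r<L$, fact 2 gives $r\le2\mu_{\ell+1}$. In either case its Ky Fan norm is $\lesssim\kappa\rho_{\ell+1}\mu_{\ell+1}$. For $\ell=L$ it is at most $\kappa\rho_Lr$. By (9), these terms contribute $\lesssim\kappa\Xi_r$.

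*Noise.* Fix $\ell\ge1$ and $\xi$. Every change in $\pi_\ell^r\xi$ has operator norm at most $2\|\xi\|_{\rm op}$. While levels $1,\dots,\ell$ remain open, the ranks of these changes sum to at most $2\sum_{\ell'\le\ell}\mu_{\ell'}$. There is at most one further change, when one of these levels closes, and fact 2 then bounds $r$ by the same sum. Using (3), $A_1=\rho_LI$ and $\sum_{\ell\ge\ell'}\rho_\ell\le2\rho_{\ell'}$, we obtain
$$V_r\lesssim\mathbb E\|\xi\|_{\rm op}\Big(\rho_Lr+\sum_\ell\rho_\ell\mu_\ell\Big)\lesssim\sqrt{DL}\;\Xi_r .$$

The unconditional bounds hold because the ranks above always sum to at most $M$, and $\|g_t-\tilde g_t^r\|_F\le3\Lambda\sqrt L$. ∎

### B.3 Proof of Theorem 1

Let $x^\star$ minimize $f$ on $\mathcal X$. Grouping its singular components with indices in $[r,2r)$ gives $x^\star=\sum_{r\in\mathcal R}a_rx^r$ with $x^r\in K_r$. By the projection step,
$$\langle g_t,x_t-y_t\rangle\le\Lambda\|y_t-x_t\|_F=\langle v_t,y_t-x_t\rangle\le\langle v_t,y_t-x^\star\rangle .$$
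Convexity then gives
$$\begin{aligned}f(\bar x)-f(x^\star)&\le\frac1T\sum_t\langle g_t+v_t,y_t-x^\star\rangle\\&\le\sum_{r\in\mathcal R}\frac{a_r}T\sum_t\Big(\langle\tilde g_t^r+v_t,y_t^r-x^r\rangle+2\|g_t-\tilde g_t^r\|_{(r)}\Big).\end{aligned}$$
Apply Lemmas 3 and 5, noting that $\sigma\sqrt{2/T}\sqrt{DL}\lesssim\tau$. The main terms sum to at most a constant times
$$L^3\tau\,\mathbb E\sum_{r\in\mathcal R}a_r\Omega_r\le L^4\tau\,\mathbb E\sum_ja_jw_j\lesssim L^6\,\mathbb E\Psi(\hat P).$$
The remaining terms come from $\rho_Lr$, the last two terms of Lemma 3, and the event $\mathcal E^c$. With $T=4^L$, their sum is $\lesssim a_1\Lambda L^4nM^{3/2}2^{-L}\lesssim\gamma\Lambda a_1$. ∎

## C Proofs of Section 4 (Lower bounds)

We use three standard facts.

**(G1)** A standard Gaussian $Z\in\mathbb R^{q\times k}$ with $q\le k$ satisfies
$$\mathbb E\|Z\|_{\rm op}\le2\sqrt k,\qquad\mathbb E\|Z\|_*^2\le q^2k,\qquad\mathbb E\|Z\|_*\ge q\sqrt k/\pi .$$
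The last bound follows from $2qk/\pi\le(\mathbb E\|Z\|_F)^2\le\mathbb E\|Z\|_{\rm op}\,\mathbb E\|Z\|_*$.

**(G2)** If $O$ is Haar orthogonal of size $m'$, then $\langle O,Y\rangle$ is centered and $(\pi^2\|Y\|_F^2/m')$-sub-Gaussian. Indeed, the polar factor $O$ of a square Gaussian $Z$ satisfies $\mathbb E[Z\mid O]=cO$, with $c\ge\sqrt{m'}/\pi$ by (G1). Jensen's inequality gives the claim.

**(G3)** If $X$ is centered and $v$-sub-Gaussian under $P'$, then $\mathbb E_PX\le\sqrt{2v\,\mathrm{KL}(P\|P')}$, by the Donsker–Varadhan inequality.

### C.1 Proof of Proposition 1

Write $a=a_r$, and let $B_i$ have $q_i$ columns, so that $\sum_i\sqrt{q_i}\le\sqrt{br}$. Each group receives $c\le n/b$ examples. All other examples have zero loss.

**Part (a).** Let $\Theta\in\mathbb R^{r\times k}$ be standard Gaussian, with row groups $\Theta_i$. Let $Z_{iu}\in\mathbb R^{q_i\times k}$, for $u\in[c]$, be independent standard Gaussians. Set $\eta=1/100$, $C_1=2\cdot10^4$ and $\lambda=a\beta/(C_1\sqrt k)$. Example $(i,u)$ has loss
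$$\|B_i^\top x-\lambda(\Theta_i+\eta Z_{iu})\|_* .$$
Its subgradients have the required form. The point $\theta=\lambda B(B^\top B)^{-1}\Theta$ satisfies $B_i^\top\theta=\lambda\Theta_i$. It lies in $\mathcal X$ whenever $\|\Theta\|_{\rm op}\le C_1\sqrt k$, which fails with probability at most $10^{-4}$.

Let $\hat x$ be the output, and let $P_i$ be the polar factor of $y_i=B_i^\top\hat x/\lambda$. Define
$$\zeta_i=\tfrac12\big(\|\Theta_i\|_*-\langle P_i,\Theta_i\rangle\big).$$
Then $0\le\zeta_i\le\|\Theta_i\|_*$ and $\zeta_i\le\|y_i-\Theta_i\|_*$. When $\theta\in\mathcal X$, the excess loss is therefore at least $(\lambda/n)\sum_{i,u}(\zeta_i-2\eta\|Z_{iu}\|_*)$. Otherwise it is nonnegative. By (G1) and Cauchy–Schwarz, its expectation is at least
$$\frac{\lambda c}n\Big(\frac{r\sqrt k}8-\frac12\sum_i\mathbb E\langle P_i,\Theta_i\rangle\Big).\tag{10}$$

The Gaussian matrix $\Theta_i-\eta^{-1}\sum_uZ_{iu}$ is uncorrelated with the data, and hence independent of it. Thus
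$$\mathbb E\langle P_i,\Theta_i\rangle=\eta^{-1}\sum_u\mathbb E\langle P_i,Z_{iu}\rangle.$$
Let $X=\langle P_i,Z_{iu}\rangle$, and let $X'$ be the same statistic when example $(i,u)$ is replaced by the zero loss. The output is then independent of $Z_{iu}$, so $X'$ is centered and $q_i$-sub-Gaussian.

Under CDP, (G3) gives $\mathbb EX\le\varepsilon\sqrt{q_i}$. Under $(\varepsilon,\delta)$-DP, condition on all the Gaussian matrices and compare positive and negative parts, each bounded by $\|Z_{iu}\|_*$. This gives
$$\mathbb EX\le(e^\varepsilon-e^{-\varepsilon})\,\mathbb EX'_++2\delta\,\mathbb E\|Z_{iu}\|_*\le4\varepsilon\sqrt{q_i}.$$
So the sum in (10) is at most $400c\varepsilon\sqrt{br}$. Choose
$$c=\Big\lfloor\min\Big\{\frac nb,\ \frac{\sqrt{kr/b}}{3200\,\varepsilon}\Big\}\Big\rfloor,$$
which is at least $1$ for $\varepsilon\le c_0=1/3200$. Then (10) is $\gtrsim a\beta rc/n\gtrsim\mathcal L(k)$.

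**Part (b).** Put $\Gamma=(B^\top B)^{-1/2}$ and $B^\sharp=B\Gamma^2$, with column groups $B_i^\sharp$. Then $\|B^\sharp\|_{\rm op}\le1/\beta$, and $B_i^\sharp$ is orthogonal to $B_l$ for $l\ne i$. Note that (4) forces $\alpha\ge1$.

Draw a Haar orthogonal $O$, and give every example in group $i$ the loss
$$\|(OB_i)^\top xJ^\top-aB_i^\top B\Gamma\|_* .$$
This depends on $O$ only through $OB_i$, and its subgradients have the required form. All losses vanish at $aOB\Gamma J\in\mathcal X$.

Let $x'=\hat xJ^\top$. Let $Q$ project away from the top $t=\lfloor r/(2\alpha)\rfloor$ right singular vectors of $x'$, and put $\tilde x=x'Q$. Since $ja_j$ is nondecreasing, $\|\tilde x\|_{\rm op}\le a_{t+1}\le2\alpha a$. Stack the residuals of the groups, multiply by the contractions $\beta^2\Gamma^2$ on the left and $Q$ on the right, and take the trace. This gives
$$\frac nc f(\hat x)\ge\beta^2\big(a\operatorname{tr}(\Gamma Q)-\langle OB^\sharp,\tilde x\rangle\big)\ge\beta^2\Big(\frac{ar}{2\alpha\beta}-\sum_i\langle OB_i^\sharp,\tilde x_i\rangle\Big),\tag{11}$$
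where $\tilde x_i$ is the $i$th column group of $\tilde x$.

Replace group $i$ by zero losses, and condition on $(OB_l)_{l\ne i}$ and on the output. The restriction of $O$ to the orthogonal complement of the other groups is still Haar distributed. This complement contains the columns of $B_i^\sharp$ and has dimension at least $m/2$. Also,
$$\|\tilde x_i(B_i^\sharp)^\top\|_F\le2\alpha a\sqrt{q_i}/\beta.$$
Thus (G2), (G3) and group privacy show that, on the original data,
$$\mathbb E\langle OB_i^\sharp,\tilde x_i\rangle\le\frac{9c\,\varepsilon\,\alpha a\sqrt{q_i}}{\beta\sqrt m}.$$
Choose
$$c=\Big\lfloor\min\Big\{\frac nb,\ \frac{\sqrt{mr/b}}{36\alpha^2\varepsilon}\Big\}\Big\rfloor\ge1.$$
Then (11) gives $\mathbb Ef(\hat x)\ge a\beta rc/(4\alpha n)\gtrsim\alpha^{-3}\mathcal L(m)$. ∎

### C.2 Proof of Lemma 2

We use restricted invertibility in the following form [SS12]. If $V\in\mathbb R^{t\times R}$ satisfies $VV^\top=I$ and $0<\theta<1$, then some $\lfloor\theta^2t\rfloor$ columns of $V$ form a matrix with least singular value at least $(1-\theta)\sqrt{t/R}$.

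Choose $j$ maximizing $ja_jw_j(G)$, and put $\rho=w_j(G)/2$. Then $\Psi(G)\le2H\kappa ja_j\rho$. Maximality also gives $w_j\ge w_1/j$, so $\rho\ge\Lambda_G/(6M^2)$ by (2).

*Step 1: select gradients greedily.* Let $U\subset\mathbb R^m$ have dimension less than $j$. Since $\rho<w_j(G)$, some $g\in G$ has $\operatorname{dist}_*(P_{U^\perp}g,\rho\mathcal B)>\kappa j\rho$. It follows that, for some $i$,
$$s_i(P_{U^\perp}g)>\frac\rho H\Big(\frac1{\sqrt i}+\kappa+\frac{\kappa j}i\Big).$$
Otherwise, splitting each singular value into three parts would place $P_{U^\perp}g$ in $\rho B_F+\kappa\rho B_{\rm op}+\kappa j\rho B_*$. Rounding $i$ down to a power of two $q$ gives
$$s_q(P_{U^\perp}g)\ge\beta_q:=\frac\rho{2H}\Big(\frac1{\sqrt q}+\kappa+\frac{\kappa j}q\Big).$$
Let $V_q$ hold the top $q$ right singular vectors of $P_{U^\perp}g$, and select the group of columns $gV_q$. By solidity, $gV_qC\in G$ for every contraction $C$. Add these columns to $U$. Starting from $U=\{0\}$, repeat until $\dim U\ge j$.

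Some value of $q$ accounts for $b_1$ groups with $b_1q\ge j/\log_2M$. Put $p=\max\{j,q\}\le d$, and keep
$$b_0=\min\{b_1,\ n,\ \lceil p/(2q)\rceil\}$$
of these groups. They form a matrix $B^0$ with $R=b_0q$ columns, where
$$(b_0-1)q\le m/2,\qquad R\le p,\qquad R\gtrapprox\min\{p,nq\}.$$
Block Gram–Schmidt shows that the product of the singular values of $B^0$ is at least $\beta_q^R$. Moreover, $\|B^0\|_{\rm op}\le\sqrt M\Lambda_G\le2^{h-1}\beta_q$ for some integer $h\lesssim\log M$.

*Step 2: pass to an invertible submatrix.* The product bound forces at least $R/h$ singular values of $B^0$ to be at least $\beta_q/2$. They occupy at most $h$ dyadic intervals. So there are integers $t\ge u\ge R/h^2$ such that, with $s=s_t(B^0)\ge\beta_q/2$,
$$s\le s_i(B^0)\le2s\qquad\text{for }t-u<i\le t.$$

If $u=1$, then $R\le h^2$. In this case let $B$ be one column of $B^0$, let $\beta\ge\beta_q$ be its norm, and let $\alpha=1$.

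If $u\ge2$, apply restricted invertibility to the matrix whose rows are the top $t$ right singular vectors of $B^0$, with $\theta^2=1-u/(2t)$. We obtain a column submatrix $B$ of $B^0$ with $r=t-\lceil u/2\rceil\ge u/3$ columns and
$$s_r(B)\ge s\,\frac u{4t}\sqrt{\frac tR}\ge\beta:=\frac s{4h^3}.$$
Since $s_i(B)\le s_i(B^0)$, at least $\lfloor u/2\rfloor\ge u/3$ singular values of $B$ are at most $2s$. Hence $\operatorname{tr}(B^\top B)^{-1/2}\ge u/(6s)\ge r/(\alpha\beta)$ with $\alpha=24h^5$.

In both cases, group the surviving columns as in $B^0$ and discard empty groups. Then (4) holds, and $B_iC\in G$ for all contractions $C$.

*Step 3: compare with $\Psi$.* We have $r\le p$, $r\gtrapprox R$, $r/b\gtrapprox q$ and $\beta\gtrapprox\beta_q$. Since $\kappa n\ge1$,
$$\mathcal L(M)\gtrapprox a_p\beta_q\min\{q,\kappa R\sqrt q\}\gtrapprox a_p\beta_q\min\{q,\kappa p\sqrt q\}.$$
The definition of $\beta_q$ gives $\beta_qq\ge\kappa p\rho/(2H)$ and $\beta_q\sqrt q\ge\rho/(2H)$. Therefore
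$$\mathcal L(M)\gtrapprox\kappa\,pa_p\,\rho\ge\kappa\,ja_j\,\rho\gtrapprox\Psi(G).\qquad\blacksquare$$
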